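# Computing while the data is in flight: stability thresholds for partial data communication in the distributed Dykstra's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's distributed Dykstra's algorithm lets neighboring vertices average one coordinate at a time. We ask whether a vertex may go on computing and sending while its earlier coordinates are still in transit. If it takes $p$ proximal steps per round trip, the critical damping factor for the averaging is $2\pi/(\log p+O(1))$. For linear-quadratic problems and a full pipeline we find the critical factor exactly. In that case the undamped algorithm always converges for $p\le12$ and can diverge for every $p\ge13$. The logarithmic threshold also holds for cyclic coordinate descent with delays.

**Contents.** 1. Introduction. 2. The estimate for one function. 3. Pipelined distributed Dykstra's algorithm. 4. Conclusion. Appendix A. Further proofs.

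## 1. Introduction

Let $(\mathcal V,\mathcal E)$ be a connected graph with at least two vertices. Vertex $i$ holds a closed convex function $f_i:\mathbb R^m\to\mathbb R\cup\{\infty\}$ and a point $\bar x_i\in\mathbb R^m$. Using messages along the edges, the vertices wish to solve
$$\min_{x\in\mathbb R^m}\ \sum_{i\in\mathcal V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].\tag{1.1}$$
We assume only that the domains of the $f_i$ have a common point, so a dual solution need not exist.

### 1.1. Optimization algorithms with delays

Suppose a function with an $L$-Lipschitz gradient is minimized by coordinate steps in a deterministic order, using gradients that are up to $p$ steps old. The classical analysis [BT89] requires a step size of order $1/p$, and [SHY17] gives the bound $2/((2p-1)L)$. This order is correct if one coordinate can be updated repeatedly: the recursion $u^t=u^{t-1}-\lambda u^{t-p}$ is asymptotically stable exactly when $0<\lambda<2\sin\frac{\pi}{4p-2}$ [LM76]. If no block is repeated within the delay, the bound of [Dav16] has order $1/\sqrt p$.

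These analyses allow the coordinates of a stale point to have different ages. In our setting a stale point is always an actual earlier iterate. For randomly drawn coordinates see [PXYY16], and for a delay-tolerant method with a central node see [MIM18].

Logarithms are familiar in the *rates* of cyclic methods. For quadratics they come from triangular truncation [Osw94, SH15]. Cheung and Cole [CC16] obtain them for general smooth functions by a dyadic decomposition. They also treat asynchronous updates, under a further restriction involving the number of overlapping updates. Recent worst-case results without delays are in [KGHN25]. We know of no earlier example in which a logarithm is necessary for *stability*, and of no sharp constant.

### 1.2. Dykstra's algorithm and partial data communication

Dykstra's algorithm [Dyk83] is block coordinate ascent on a dual problem, and it converges even without a dual solution [BD86, GM89]. Pang applied it to (1.1) on time-varying graphs [Pan18a] and studied its rates [Pan18c].

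In [Pan18b] he split each edge constraint into $m$ scalar constraints, so that a message may carry a single coordinate. The stated purpose [Pan18b, Example 3.9] is to let computation continue without waiting for communication. In that analysis, however, each averaging is instantaneous.

On a link with latency, a vertex that does not wait sends coordinate $k$ and then moves on. It processes replies to earlier messages, recomputes its proximal point and sends more coordinates, all before the reply for $k$ arrives. This looks harmless, because the pending exchanges concern different coordinates. But the proximal map couples them.

### 1.3. Main contribution of this paper

Let the *depth* $p$ bound the number of proximal steps that a vertex takes per round trip, and require exchanges that are close in time to use different coordinates (Assumption 3.2). Multiply each averaging correction by a factor $\lambda>0$. Pang's algorithm is the case $p=\lambda=1$.

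Let $\lambda_p$ be the largest number such that every $\lambda<\lambda_p$ gives convergence for all graphs, all dimensions, all problems (1.1) and all schedules of depth $p$. We prove in Theorem 3.9 that
$$\frac{2\pi}{\log p+7}<\lambda_p<\frac{2\pi}{\log p+3}.\tag{1.2}$$
So some damping is unavoidable, but it is much milder than the order $1/p$ needed when whole vectors are pipelined. A dyadic argument would give the left inequality with a worse constant. To match the right inequality we use an extremal trigonometric polynomial that is also a nonnegative combination of Fejér kernels.

Call (1.1) *linear-quadratic* if each $f_i$ is a convex quadratic plus the indicator function of an affine subspace. For such problems and a full pipeline, the threshold is exactly
$$\frac{4}{1+\gamma_{2p-1}},\qquad\text{where}\quad\gamma_N:=\frac1N\sum_{l=1}^N\frac1{\sin\frac{(2l-1)\pi}{2N}}.\tag{1.3}$$
This threshold crosses $1$ between $p=12$ and $p=13$. At depth $13$, the undamped algorithm can diverge on two vertices that share one subspace constraint in $\mathbb R^{25}$.

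### 1.4. Other contributions of this paper

Our convergence theorem allows inexact proximal steps, so a subdifferentiable function can be handled by an inner loop of Pang's bundle steps (Remark 3.4). For smooth $f_i$ we prove a linear rate whose dependence on $m$ and $p$ is logarithmic (Theorem 3.7). Corollary 3.10 transfers (1.2) to delayed cyclic block coordinate descent.

### 1.5. Notation

Bold letters denote elements of $[\mathbb R^m]^{|\mathcal V|}$, and $D$ is the diagonal of this space. The $k$-th coordinate of $x\in\mathbb R^m$ is $[x]_k$. As in [Pan18b], $\bar{\mathcal E}=\mathcal E\times\{1,\dots,m\}$. A subset of $\bar{\mathcal E}$ *connects* $\mathcal V$ if, for each $k$, its edges with label $k$ form a connected graph on $\mathcal V$.

The number $\gamma_N$ is the Lebesgue constant for interpolation at $N$ Chebyshev nodes. We use the known bounds [Riv90, Section 1.3]
$$\tfrac2\pi\log N+0.96<\gamma_N\le\tfrac2\pi\log N+1\qquad(N\ge1).\tag{1.4}$$

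## 2. The estimate for one function

We first look at a single vertex and bound the error caused by using old gradients.

**Assumption 2.1.** (Locally orthogonal increments) We are given finitely many vectors $d_\alpha\in\mathbb R^m$ and integers $r_\alpha,t_\alpha$ with $t_\alpha-p\le r_\alpha<t_\alpha$. Moreover, $\langle d_\alpha,d_{\alpha'}\rangle=0$ whenever $\alpha\ne\alpha'$ and $|t_\alpha-t_{\alpha'}|\le2p-2$.

Fix $u_-\in\mathbb R^m$, and for $s\in\mathbb Z$ put
$$u_s=u_-+\sum_{t_\alpha\le s}d_\alpha,\qquad U_s=u_s-u_{s-1},\qquad\sigma=\sum_\alpha\|d_\alpha\|^2.$$
Let $u_+$ be the final value of $u_s$. For a differentiable function $\phi$, define
$$E(\phi)=\phi(u_+)-\phi(u_-)-\sum_\alpha\langle\nabla\phi(u_{r_\alpha}),d_\alpha\rangle.$$

We estimate $E(\phi)$ by Fourier analysis. Write $M[g]=\frac1\pi\int_0^\pi g(\theta)\,d\theta$. For a finitely supported sequence $Z$ in $\mathbb R^m$, let $\hat Z(\theta)=\sum_sZ_se^{2\mathrm is\theta}$. The Fejér kernels
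$$K_j(\theta)=\sum_{|l|<j}\Big(1-\frac{|l|}j\Big)e^{2\mathrm il\theta}$$
are nonnegative and have mean $1$. By Parseval's identity,
$$A_j(Z):=\frac1j\sum_{a\in\mathbb Z}\|Z_{a+1}+\dots+Z_{a+j}\|^2=M\big[K_j\|\hat Z\|^2\big].$$
Let $\mathcal C_N$ be the closed convex cone generated by $K_1,\dots,K_N$. Then
$$g\in\mathcal C_N\ \text{ and }\ \max_{j\le N}A_j(Z)\le\sigma\quad\Longrightarrow\quad M\big[g\|\hat Z\|^2\big]\le M[g]\,\sigma.\tag{2.1}$$
Assumption 2.1 gives
$$A_j(U)=\sigma\qquad(1\le j\le2p-1).\tag{2.2}$$

The polynomial $R_N$ below comes from interpolation at Gauss nodes, a classical device in one-sided approximation.

**Lemma 2.2.** (Two polynomials) *There are $R_N,Q_N\in\mathcal C_N$ with $M[R_N]=\gamma_N$ and $M[Q_N]\le\sqrt2/N$ such that, for $0<\theta<\pi$,*
$$R_N(\theta)\sin\theta\ge|\sin N\theta|\qquad\text{and}\qquad R_N(\theta)\sin\theta+\sqrt{Q_N(\theta)}\ge1.\tag{2.3}$$

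*Proof.* For $a>0$, let $c_l=\sinh(2(N-l)a)/\sinh2a$ for $0\le l\le N$, and let $c_l=0$ for $l>N$. Multiplying by $\cosh2a-\cos2\theta$ and comparing coefficients shows that
$$\Pi_a(\theta):=\sum_{|l|<N}c_{|l|}e^{2\mathrm il\theta}=\frac{\cosh2Na-\cos2N\theta}{\cosh2a-\cos2\theta}=\frac{\cosh^2Na-\cos^2N\theta}{\sinh^2a+\sin^2\theta}.$$
The sequence $(c_l)_{l\ge0}$ is convex, so
$$\Pi_a=\sum_{j=1}^Nj\,(c_{j-1}-2c_j+c_{j+1})K_j\in\mathcal C_N.$$

Put $s=\sin\theta$ and $v=\sinh a$, and define
$$R_N(\theta)=\frac2\pi\int_0^\infty\frac{\Pi_a(\theta)}{\cosh^2Na}\,dv=\frac2\pi\int_0^\infty\Big(1-\frac{\cos^2N\theta}{\cosh^2Na}\Big)\frac{dv}{v^2+s^2}.$$
The integral converges, and $R_N\in\mathcal C_N$. At the points $\theta_l=(2l-1)\pi/(2N)$, $1\le l\le N$, we have $\cos N\theta_l=0$, so $R_N(\theta_l)=1/\sin\theta_l$. The average of $e^{2\mathrm ik\theta}$ over these points vanishes for $0<|k|<N$. Hence $M[R_N]$ equals the average of $R_N$ over them, which is $\gamma_N$.

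Since $\cosh^2Na\ge1+N^2v^2$ and
$$\frac2\pi\int_0^\infty\frac{dv}{(v^2+s^2)(1+N^2v^2)}=\frac1{s(1+Ns)},$$
we get
$$sR_N(\theta)\ge1-\frac{\cos^2N\theta}{1+Ns}.\tag{2.4}$$
As $Ns\ge|\sin N\theta|$, this gives the first inequality in (2.3).

Next, choose $a$ with $\sinh a=1/N$, and let $Q_N=\Pi_a\sinh^2a/\sinh^2Na$. Then
$$Q_N(\theta)\ge\frac1{1+N^2s^2}\ge\frac1{(1+Ns)^2},$$
and (2.4) gives the second inequality in (2.3). Finally, $M[Q_N]=\tanh a/\tanh Na\le\sqrt2/N$, because $\sinh Na\ge1$. ∎

**Lemma 2.3.** (Quadratic functions) *If $\phi$ is quadratic with Hessian $H$, then*
$$E(\phi)=\tfrac12\sum\langle Hd_\alpha,d_{\alpha'}\rangle,$$
*where the sum is over the ordered pairs with $t_{\alpha'}>r_\alpha$ and $t_\alpha>r_{\alpha'}$. In particular, $E(\frac12\|\cdot\|^2)=\sigma/2$.*

*Proof.* Expand around $u_-$ and symmetrize. The term $\frac12\langle Hd_\alpha,d_{\alpha'}\rangle$ has coefficient $1-\mathbf 1[t_{\alpha'}\le r_\alpha]-\mathbf 1[t_\alpha\le r_{\alpha'}]$, and the two indicators cannot both equal $1$. Each remaining pair has $|t_\alpha-t_{\alpha'}|<p$. So for $H=I$, only the terms with $\alpha=\alpha'$ survive. ∎

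**Theorem 2.4.** (Cost of old gradients) *Let Assumption 2.1 hold, and let $\phi$ be convex with a $1$-Lipschitz gradient. Then $E(\phi)\le\frac12\Lambda\sigma$, where we may take*

- *(a) $\Lambda=\frac12\gamma_p+1.7$ in all cases;*
- *(b) $\Lambda=\frac12(1+\gamma_{2p-1})$ if $\phi$ is quadratic and $r_\alpha=t_\alpha-p$ for all $\alpha$;*
- *(c) $\Lambda=5/3$ if $p\le2$.*

*Proof.* We use the standard inequalities [Nes04, Theorem 2.1.5]
$$\begin{aligned}\phi(u')-\phi(u)&\le\langle\nabla\phi(u'),u'-u\rangle-\tfrac12\|\nabla\phi(u')-\nabla\phi(u)\|^2,\\ \|\nabla\phi(u')-\nabla\phi(u)\|^2&\le\langle\nabla\phi(u')-\nabla\phi(u),u'-u\rangle.\end{aligned}\tag{2.5}$$
By the second one, $\psi=2\phi-\frac12\|\cdot\|^2$ has a $1$-Lipschitz gradient. By Lemma 2.3,
$$2E(\phi)=E(\psi)+\sigma/2.\tag{2.6}$$

**Case (a).** Let $y_s=\nabla\psi(u_s)$ and $Y_s=y_s-y_{s-1}$. The Lipschitz property and (2.2) give
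$$A_j(Y)\le\sigma\qquad(j\le p).\tag{2.7}$$
Define
$$J_\alpha=\{t_\alpha-p,\dots,t_\alpha-1\},\qquad\zeta_\alpha=\tfrac1p\mathbf 1_{J_\alpha}-\mathbf 1_{\{r_\alpha\}},$$
$$Z_a=\sum_\alpha\zeta_\alpha(a)d_\alpha,\qquad W_s=\sum_{a\ge s}Z_a.$$
Each $\zeta_\alpha$ is supported in $J_\alpha$ and has sum zero. So $W$ is finitely supported, and $\|\hat Z\|=2\sin\theta\,\|\hat W\|$.

Sum the inequality
$$\psi(u_{a+p})-\psi(u_a)\le\langle y_a,u_{a+p}-u_a\rangle+\tfrac12\|u_{a+p}-u_a\|^2$$
over $a\in\mathbb Z$ and divide by $p$. The vector $d_\alpha$ occurs in $u_{a+p}-u_a$ exactly when $a\in J_\alpha$. With (2.2) and summation by parts, we obtain
$$E(\psi)\le\frac\sigma2+\sum_a\langle y_a,Z_a\rangle=\frac\sigma2+\sum_s\langle Y_s,W_s\rangle.\tag{2.8}$$

We claim that
$$\sum_s\|W_s\|^2\le\frac p3\,\sigma\qquad\text{and}\qquad A_j(Z)\le\sigma\quad(j\le p).\tag{2.9}$$
The vectors $d_\alpha$ that occur in a given $W_s$ are orthogonal. As $s$ varies, the nonzero coefficients of $d_\alpha$ have absolute values $\frac1p,\dots,\frac lp$ and $\frac1p,\dots,\frac{l'}p$, where $l+l'=p-1$. Their squares sum to at most $\sum_{k<p}k^2/p^2\le p/3$. This proves the first bound.

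For the second, let $I$ be an interval of $j\le p$ integers. The indices $\alpha$ for which $J_\alpha$ meets $I$ have $t_\alpha$ among $p+j-1\le2p-1$ consecutive integers, so their vectors are orthogonal. Therefore
$$jA_j(Z)=\sum_\alpha\|d_\alpha\|^2\sum_{a,b}\zeta_\alpha(a)\zeta_\alpha(b)\,(j-|a-b|)_+.$$
With $\omega(b)=\frac1p\sum_{a\in J_\alpha}(j-|a-b|)_+$, the inner sum equals
$$j-2\omega(r_\alpha)+\frac1p\sum_{b\in J_\alpha}\omega(b).$$
For $b\in J_\alpha$, the $l$-th nearest point of $J_\alpha$ to $b$ is at distance at most $l-1$. Hence $j^2/(2p)\le\omega(b)\le j^2/p$. The inner sum is thus at most $j$, which proves (2.9).

Now apply Parseval's identity, the second inequality in (2.3), and the Cauchy–Schwarz inequality together with (2.1), (2.7) and (2.9):
$$\begin{aligned}\sum_s\langle Y_s,W_s\rangle&\le M\big[\|\hat Y\|\,\|\hat W\|\big]\\&\le\tfrac12M\big[R_p\|\hat Y\|\,\|\hat Z\|\big]+M\big[\sqrt{Q_p}\,\|\hat Y\|\,\|\hat W\|\big]\\&\le\tfrac12\gamma_p\sigma+\Big(\frac{\sqrt2\,\sigma}p\cdot\frac{p\,\sigma}3\Big)^{1/2}\le\big(\tfrac12\gamma_p+0.7\big)\sigma.\end{aligned}$$
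Combining this with (2.6) and (2.8) proves (a).

**Case (b).** Let $N=2p-1$, so that $\sum_{|l|<p}e^{2\mathrm il\theta}=\sin N\theta/\sin\theta$. The Hessian $H$ of $\psi$ has norm at most $1$. Lemma 2.3, the first inequality in (2.3), (2.1) and (2.2) give
$$2E(\psi)=\sum_{|s-s'|<p}\langle HU_s,U_{s'}\rangle=M\Big[\frac{\sin N\theta}{\sin\theta}\,\hat U^*H\hat U\Big]\le M\big[R_N\|\hat U\|^2\big]\le\gamma_N\sigma.$$
Now use (2.6).

**Case (c).** Let $X_s=\nabla\phi(u_s)-\nabla\phi(u_{s-1})$ and $V_s=\sum_{r_\alpha<s\le t_\alpha}d_\alpha$. Using the two inequalities in (2.5) in turn,
$$\begin{aligned}E(\phi)&\le\sum_s\big[\langle X_s,V_s\rangle-\tfrac12\|X_s\|^2\big]\\&\le\sum_s\big[\langle X_s,V_s+U_s\rangle-\tfrac32\|X_s\|^2\big]\le\tfrac16\sum_s\|V_s+U_s\|^2.\end{aligned}$$
Each $d_\alpha$ occurs in $V_s+U_s$ once with coefficient $2$ and at most once with coefficient $1$. By orthogonality, the right side is at most $5\sigma/6$. ∎

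## 3. Pipelined distributed Dykstra's algorithm

### 3.1. Algorithm description and preliminaries

The index $t$ below records the order in which exchanges are completed. An *exchange* is an element of some $S_t$, and occurrences at different steps count as different exchanges.

**Algorithm 3.1.** (Pipelined distributed Dykstra's algorithm) Fix $\lambda>0$.

01 Set $u_i^0=\bar x_i$ and $x_i^0=\operatorname{prox}_{f_i}(u_i^0)$ for all $i\in\mathcal V$.

02 For $t=1,2,\dots$

03 $\quad$ Choose a nonempty $S_t\subset\bar{\mathcal E}$, and start from $\mathbf u^t=\mathbf u^{t-1}$.

04 $\quad$ For each $\alpha=((i,j),k)\in S_t$

05 $\qquad$ Let $\xi_{\alpha,i}=[x_i^{\rho(\alpha,i)}]_k$ and $\xi_{\alpha,j}=[x_j^{\rho(\alpha,j)}]_k$ be the numbers sent at earlier steps $\rho(\alpha,i),\rho(\alpha,j)\in\{0,\dots,t-1\}$.

06 $\qquad$ Subtract $\delta_\alpha=\frac\lambda2(\xi_{\alpha,i}-\xi_{\alpha,j})$ from $[u_i^t]_k$ and add it to $[u_j^t]_k$.

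07 $\quad$ End for

08 $\quad$ Set $x_i^t=\operatorname{prox}_{f_i}(u_i^t)$ for all $i\in\mathcal V$.

09 End for

Vertex $i$ is *active* at step $t$ if it is an endpoint of an exchange in $S_t$. Only active vertices have work to do in line 8. Let $c_i(t)$ be the number of steps up to $t$ at which $i$ is active.

**Assumption 3.2.** (Schedules of depth $p$)

1. If $\alpha\in S_t$ has endpoint $i$, then $c_i(t)-c_i(\rho(\alpha,i))\le p$.
2. The exchanges that a vertex completes in any $2p-1$ consecutive active steps have distinct coordinates.
3. There is an integer $\bar w$ such that the exchanges of each *round* $n\ge1$, which consists of the steps $(n-1)\bar w+1,\dots,n\bar w$, connect $\mathcal V$.

The pipeline is *full* if $c_i(\rho(\alpha,i))=\max\{c_i(t)-p,0\}$ always holds in (1).

In the notation of [Pan18b], $\mathbf u=\bar{\mathbf x}-\mathbf v_H$, and the dual variable of vertex $i$ is $u_i-x_i$. For $p=\lambda=1$ we recover the algorithm of that paper with alternating edge steps and vertex steps.

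**Example 3.3.** (Streaming on any graph) Color the edges properly with colors $0,\dots,q-1$, and suppose $m\ge q(2p-1)$. At step $t$, let every edge of color $a$ complete an exchange of coordinate $t+a(2p-1)$ modulo $m$, sent at step $\max\{t-p,0\}$. This is a full pipeline of depth $p$ with $\bar w=m$.

Every vertex handles all $m$ coordinates in each round, so its first active step after the round repeats a coordinate. By Assumption 3.2(2), it is active at least $2p-1$ times per round. Consequently,
$$p\le\bar w,\qquad\text{and}\qquad\rho(\alpha,i)\ge(n-2)\bar w\ \text{ for all exchanges in round }n.\tag{3.1}$$

We also allow the transmitted numbers $\xi$ in line 5 to be inexact. For $T\ge0$ and $\alpha=((i,j),k)$, put
$$\varepsilon_\alpha(T)=\sum_{v\in\{i,j\}}\Big|\xi_{\alpha,v}-\big[x_v^{\max\{\rho(\alpha,v),T\}}\big]_k\Big|.$$
Thus $\varepsilon_\alpha(0)$ measures the inexactness. It is zero unless we say otherwise.

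**Remark 3.4.** (Subdifferentiable functions) If $f_i$ is finite everywhere, vertex $i$ can approximate $x_i^t$ by [Pan18b, Algorithm 2.1]. That method has a computable gap $\bar\alpha_w$, which tends to zero and bounds half the squared error; see Lemma 2.3 and the proof of Theorem 2.6 there. Stopping when $\bar\alpha_w\le(1+c_i(t))^{-2}$ makes the errors square summable, since each computed vector supplies at most $m$ transmitted numbers.

Let $P(\mathbf x)=\sum_i[f_i(x_i)+\frac12\|x_i-\bar x_i\|^2]$. Let $\mathbf x^*\in D$ correspond to the solution of (1.1), and let $P^*=P(\mathbf x^*)$. The function $\phi_i=(f_i+\frac12\|\cdot\|^2)^*$ is convex and has the $1$-Lipschitz gradient $\operatorname{prox}_{f_i}$. The dual value at step $t$ is
$$F^t:=\tfrac12\|\bar{\mathbf x}\|^2-\sum_i\phi_i(u_i^t)=\min_{\mathbf x}\big[P(\mathbf x)+\langle\bar{\mathbf x}-\mathbf u^t,\mathbf x\rangle\big],\tag{3.2}$$
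and the minimum is attained at $\mathbf x^t$. Line 6 keeps $\bar{\mathbf x}-\mathbf u^t$ in $D^\perp$. Strong convexity therefore gives
$$P^*-F^t\ge\tfrac12\|\mathbf x^t-\mathbf x^*\|^2.\tag{3.3}$$

### 3.2. Convergence

From now on Assumption 3.2 holds, and $\Lambda$ is one of the constants in Theorem 2.4. The constant in (b) may be used if the problem is linear-quadratic and the pipeline is full. The constant in (c) may be used if $p\le2$.

**Proposition 3.5.** (Dual ascent up to errors) *Suppose $c:=2/\lambda-\Lambda>0$. For $0\le T<T'$,*
$$F^{T'}-F^T\ge\frac c2\sum_\alpha\delta_\alpha^2-\frac1{2c}\sum_\alpha\varepsilon_\alpha(T)^2,$$
*where the sums are over the exchanges in steps $T+1,\dots,T'$.*

*Proof.* Fix a vertex $i$ and take $u_-=u_i^T$. For each of its exchanges $\alpha\in S_t$ with $T<t\le T'$, let $d_\alpha$ be the change made to $u_i$. Set $t_\alpha=c_i(t)$ and $r_\alpha=c_i(\rho(\alpha,i))$. Then Assumption 2.1 holds, $\|d_\alpha\|=|\delta_\alpha|$, and
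$$u_{r_\alpha}=u_i^{\max\{\rho(\alpha,i),T\}}.$$
For a full pipeline we may take $r_\alpha=t_\alpha-p$ without changing $u_{r_\alpha}$. For a linear-quadratic problem, $\operatorname{prox}_{f_i}$ is affine, so $\phi_i$ is quadratic.

Apply Theorem 2.4 to $\phi_i$ and sum over $i$. Each exchange is counted at both of its endpoints, so
$$F^T-F^{T'}\le\sum_\alpha\big[-\delta_\alpha(\xi_{\alpha,i}-\xi_{\alpha,j})+|\delta_\alpha|\varepsilon_\alpha(T)+\Lambda\delta_\alpha^2\big]=\sum_\alpha\big[-c\delta_\alpha^2+|\delta_\alpha|\varepsilon_\alpha(T)\big].$$
Now use $|\delta|\varepsilon\le\frac c2\delta^2+\frac1{2c}\varepsilon^2$. ∎

**Theorem 3.6.** (Convergence to the primal minimizer) *If $0<\lambda<2/\Lambda$ and $\sum_\alpha\varepsilon_\alpha(0)^2<\infty$, then $F^t\to P^*$ and $\mathbf x^t\to\mathbf x^*$.*

**Theorem 3.7.** (Linear rate) *Suppose each $f_i$ has an $L$-Lipschitz gradient, and no element of $\bar{\mathcal E}$ is used twice in a round. Put $\kappa=1+L$ and $\ell=1+\log_2\bar w$, and take $\lambda=1/(3\ell)$. There is a constant $C$, depending only on $|\mathcal V|$, such that*
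$$P^*-F^{n\bar w}\le C\kappa\ell\,\exp\Big(-\frac n{C\kappa\ell}\Big)\,(P^*-F^0)\qquad(n\ge0).$$

In Theorem 3.7 we have $\bar w\le m|\mathcal E|$. So on a fixed graph $\ell=O(\log m)$, whatever the depth. Given Proposition 3.5, both theorems follow by established arguments, which we give in Appendix A.

### 3.3. Divergence and the thresholds

Let $N=2p-1$ and $m\ge N$, and put
$$\theta_l=\frac{(2l-1)\pi}{2m},\qquad B(\theta)=\frac{\sin N\theta}{\sin\theta},\qquad\beta_{m,p}=\frac1m\sum_{l=1}^m|B(\theta_l)|.$$
Our example uses the skew-circulant Fourier basis. Mathias [Mat93] used the same structure to compute Schur multiplier norms related to triangular truncation, where $\gamma_N$ also appears.

**Proposition 3.8.** (Divergence on one edge) *Let two vertices exchange single coordinates in cyclic order, with a full pipeline of depth $p$. There is a problem (1.1), with $f_1=f_2$ the indicator function of a subspace of $\mathbb R^m$, for which the following hold.*

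1. *If $\lambda\ge4/(1+\beta_{m,p})$, then $\mathbf x^t\not\to\mathbf x^*$.*
2. *If $\lambda>4/(1+\beta_{m,p})$, then $\limsup_t\|\mathbf x^t\|^{1/t}>1$.*

*Moreover, $\beta_{N,p}=\gamma_N$, and $\beta_{m,p}\ge\frac1\pi\log p$ for every $m\ge N$.*

*Proof.* Let $b_1,\dots,b_m$ be the standard basis, and extend it to all integer indices by $b_{t+m}=-b_t$. The vectors
$$v_l=m^{-1/2}\sum_{t=1}^me^{2\mathrm it\theta_l}b_t\qquad(1\le l\le m)$$
are orthonormal, and $\overline{v_l}=v_{m+1-l}$. Since $B(\pi-\theta)=B(\theta)$, the set $\mathcal A=\{l:B(\theta_l)>0\}$ is invariant under $l\mapsto m+1-l$. So $H=\sum_{l\in\mathcal A}v_lv_l^*$ is a real orthogonal projection. As $e^{2\mathrm im\theta_l}=-1$, for all integers $s,t$ we have
$$\langle b_t,Hb_s\rangle=h(t-s),\qquad\text{where}\quad h(k):=\frac1m\sum_{l\in\mathcal A}e^{2\mathrm ik\theta_l}\in\mathbb R.$$

Let $f_1=f_2$ be the indicator function of the range of $H$, and let $\bar x_1=-\bar x_2=b_{1-p}$. Then $\mathbf x^*=0$. By symmetry, $u_2^t=-u_1^t$ and $x_1^t=-x_2^t=Hu_1^t$. With $u_1^s=\bar x_1$ for $s\le0$, the algorithm reads
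$$u_1^t=u_1^{t-1}+q_tb_t,\qquad q_t=-\lambda\langle b_t,Hu_1^{t-p}\rangle=-\lambda h(t+p-1)-\lambda\sum_{s=1}^{t-p}h(t-s)q_s.$$
Hence, as power series,
$$\sum_{t\ge1}q_tw^t=\frac{-\lambda w^{1-p}G(w)}{1+\lambda G(w)},\qquad G(w):=\sum_{k\ge p}h(k)w^k=\frac1m\sum_{l\in\mathcal A}\frac{(we^{2\mathrm i\theta_l})^p}{1-we^{2\mathrm i\theta_l}}.\tag{3.4}$$

The function $G$ is real and continuous on $[0,1]$, and $G(0)=0$. The real part of $e^{2\mathrm ip\theta}/(1-e^{2\mathrm i\theta})$ is $-B(\theta)/2$. Also $\frac1m\sum_lB(\theta_l)=1$, because $B(\theta)=\sum_{|k|<p}e^{2\mathrm ik\theta}$. Therefore
$$G(1)=-\frac1{2m}\sum_{l\in\mathcal A}B(\theta_l)=-\frac{1+\beta_{m,p}}4.$$

In case (1), $1+\lambda G$ has a zero $w_0\in(0,1]$. The numerator in (3.4) equals $w_0^{1-p}\ne0$ there, so $w_0$ is a pole. If $q_t\to0$, the series would converge for $|w|<1$ and would be $o(1/(1-w))$ as $w\uparrow1$, which excludes such a pole. In case (2), $w_0<1$, so $\limsup_t|q_t|^{1/t}\ge1/w_0>1$. Both claims follow, since $|q_t|\le\lambda\|x_1^{t-p}\|$ for $t\ge p$.

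If $m=N$, then $|\sin N\theta_l|=1$, so $\beta_{N,p}=\gamma_N$. In general, use
$$|B(\theta)|\ge\frac{\sin^2N\theta}{\sin\theta}=\sum_{k=1}^N\sin(2k-1)\theta.$$
Since $(2k-1)\theta_l=(2l-1)\theta_k$, the same identity with $m$ in place of $N$ gives
$$\beta_{m,p}\ge\frac1m\sum_{k=1}^N\frac1{\sin\theta_k}\ge\frac2\pi\sum_{k=1}^N\frac1{2k-1}\ge\frac1\pi\log p.\qquad∎$$

The last bound shows that logarithmic damping is needed however long the cycle of coordinates is. We now state the main theorem.

**Theorem 3.9.** (Stability thresholds) *Let $p\ge1$.*

- *(i) We have*
$$\frac{2\pi}{\log p+7}<\lambda_p\le\frac4{1+\gamma_{2p-1}}<\frac{2\pi}{\log p+3}.$$
- *(ii) Algorithm 3.1 converges to $\mathbf x^*$ for all linear-quadratic problems and all full pipelines of depth $p$ if and only if $\lambda<4/(1+\gamma_{2p-1})$. For $\lambda=1$, this holds if and only if $p\le12$.*
- *(iii) For $p\le2$ and $\lambda=1$, it converges to $\mathbf x^*$ for all problems (1.1) and all schedules of depth $p$.*

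*Proof.* By (1.4),
$$\tfrac12\gamma_p+1.7\le\tfrac1\pi\log p+2.2<\tfrac1\pi(\log p+7).$$
Theorem 3.6 then gives the first inequality in (i). Proposition 3.8 with $m=2p-1$ gives the second. The third follows from (1.4), since $0.98\pi>3$.

The first claim in (ii) follows from Theorem 3.6 with the constant in (b), and from Proposition 3.8. For $\lambda=1$ the condition is $\gamma_{2p-1}<3$. By (1.4), this holds when $2p-1\le23$, since $\log23<\pi$. It fails when $2p-1\ge25$, since $\frac2\pi\log25>2.04$.

Part (iii) is Theorem 3.6 with $\Lambda=5/3$. ∎

The depth counts proximal steps, and a set $S_t$ may contain many coordinates. So by (iii), damping can be avoided with arbitrarily many coordinates in flight, provided the replies are processed in batches that form a schedule of depth $2$.

### 3.4. Cyclic coordinate descent with delays

**Corollary 3.10.** (Delayed cyclic coordinate descent) *Let $g:\mathbb R^m\to\mathbb R$ be convex and bounded below, with an $L$-Lipschitz gradient. Split the coordinates into at least $2p-1$ blocks, visited cyclically, and let $I_t$ be the projection onto the block visited at step $t$. Consider*
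$$u^t=u^{t-1}-\frac\lambda L\,I_t\nabla g(u^{\rho(t)}),\qquad\max\{t-p,0\}\le\rho(t)<t.$$
*If $0<\lambda\le2\pi/(\log p+7)$, then $g(u^t)\to\inf g$. If $\lambda\ge2\pi/(\log p+3)$, there is an instance with $g$ quadratic for which $g(u^t)$ is unbounded.*

*Proof.* Put $\phi=g/L$. Since $\phi^*$ is $1$-strongly convex, $f_1=\phi^*-\frac12\|\cdot\|^2$ is closed and convex, and $f_1(0)=-\inf\phi$ is finite. Take two vertices with $f_2(x)=f_1(-x)$ and $\bar x_1=-\bar x_2=u^0$. With the given blocks and delays, Algorithm 3.1 produces $u_1^t=-u_2^t=u^t$ and $F^t=\|u^0\|^2-2\phi(u^t)$. By symmetry $\mathbf x^*=0$, so $P^*=\|u^0\|^2-2\inf\phi$. Theorem 3.6 gives the first claim.

For the second, take $g(u)=\frac12\|Hu\|^2$ in Proposition 3.8 with $m=2p-1$. ∎

## 4. Conclusion

Partial data communication can be overlapped with computation on any network, without a constraint qualification. The price is a damping factor asymptotic to $2\pi/\log p$, and two vertices with a linear constraint already require it.

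Two questions remain open. For general convex functions we have determined $2/\lambda_p$ only up to an additive constant, and the largest depth that is safe without damping lies between $2$ and $12$. Also, our treatment of subdifferentiable functions uses an inner loop. We do not know the threshold when each proximal step is replaced by a single bundle step of [Pan18b].

## Appendix A. Further proofs

The last step of the next proof is the argument of [BD86, GM89], in the form used in [Pan18a, Pan18b].

*Proof of Theorem 3.6.* Apply Proposition 3.5 with $T=0$. Since $F^t\le P^*$, we find that $\sum_\alpha\delta_\alpha^2<\infty$ and that $F^t$ is bounded. By (3.3), $\mathbf x^t$ is bounded.

We next show that $F^t$ converges. Consider the exchanges after step $T$. By (3.1), $\varepsilon_\alpha(T)=\varepsilon_\alpha(0)$ except for those in the next $2\bar w$ steps. The number of these exceptions is bounded, and for each of them
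$$|\varepsilon_\alpha(T)-\varepsilon_\alpha(0)|\le2\max_{T-2\bar w\le s\le T}\|\mathbf u^s-\mathbf u^T\|\to0\qquad(T\to\infty).$$
So Proposition 3.5 gives $\inf_{T'>T}F^{T'}\ge F^T-o(1)$, and $\lim_tF^t$ exists.

Let $a_n$ be the sum of $|\delta_\alpha|+\varepsilon_\alpha(0)$ over round $n$, with $a_0=0$. Rounds contain a bounded number of exchanges, so $\sum_na_n^2<\infty$. Suppose step $t$ and exchange $((i,j),k)$ both belong to round $n$. Line 6, (3.1) and the nonexpansiveness of the proximal maps give
$$|[x_i^t-x_j^t]_k|=O(a_{n-1}+a_n).$$
These exchanges connect $\mathcal V$, so $\sum_t\operatorname{dist}(\mathbf x^t,D)^2<\infty$. In particular, $\liminf_t\sqrt t\,\operatorname{dist}(\mathbf x^t,D)=0$.

By the Cauchy–Schwarz inequality, $\|\bar{\mathbf x}-\mathbf u^t\|=O(\sqrt t)$. Since $\bar{\mathbf x}-\mathbf u^t\in D^\perp$, there is a subsequence along which $\langle\bar{\mathbf x}-\mathbf u^t,\mathbf x^t\rangle\to0$ and $\mathbf x^t$ converges to a point of $D$. By (3.2) and the lower semicontinuity of $P$, we get $\lim_tF^t\ge P^*$. Now (3.3) gives both conclusions. ∎

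The next proof uses the dyadic decomposition of Rademacher and Menshov, as [CC16] does.

*Proof of Theorem 3.7.* Throughout, $C$ denotes constants that depend only on $|\mathcal V|$. Take $\Lambda$ from Theorem 2.4(a). By (1.4) and (3.1), $\Lambda\le3\ell$, so $c\ge3\ell$ in Proposition 3.5.

Let $\sigma_n$ be the sum of $\delta_\alpha^2$ over round $n$, with $\sigma_0=0$, and let $\Sigma_n=\sum_{n'\ge n}\sigma_{n'}$. Fix $n\ge1$ and put $T=(n-1)\bar w$. For $\alpha=((i,j),k)$ in round $n$, let
$$\eta_\alpha=\sum_{v\in\{i,j\}}\big|[x_v^{\rho(\alpha,v)}-x_v^T]_k\big|.$$
We claim that
$$\sum_\alpha\eta_\alpha^2\le C\ell^2(\sigma_{n-1}+\sigma_n).\tag{A.1}$$

Consider the intervals $I=[T+a2^b,T+(a+1)2^b]$, with integers $a$ and $b\ge0$, that lie in $[\max\{T-\bar w,0\},T+\bar w]$. They have at most $\ell$ different lengths. Write $x_v(I)$ and $u_v(I)$ for the increments of $x_v$ and $u_v$ over $I$. By (3.1) and binary expansion, the interval between $T$ and $\rho(\alpha,v)$ splits into at most $\ell$ of these intervals. So
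$$[x_v^{\rho(\alpha,v)}-x_v^T]_k^2\le\ell\sum_I[x_v(I)]_k^2.$$
Each coordinate occurs at $v$ at most $|\mathcal V|$ times per round. Summing over the exchanges of $v$ therefore gives at most $|\mathcal V|\,\ell\sum_I\|u_v(I)\|^2$. For the same reason, the intervals of any one length contribute at most $|\mathcal V|(\sigma_{n-1}+\sigma_n)$ to $\sum_I\|u_v(I)\|^2$. This proves (A.1).

Each $\phi_i$ is $1/\kappa$-strongly convex, and $\mathbf u^t-\mathbf u^T\in D^\perp$. Hence
$$F^t-F^T\le-\langle\mathbf x^T,\mathbf u^t-\mathbf u^T\rangle-\tfrac1{2\kappa}\|\mathbf u^t-\mathbf u^T\|^2\le\tfrac\kappa2\operatorname{dist}(\mathbf x^T,D)^2.$$
Let $t\to\infty$ and use Theorem 3.6. The exchanges of round $n$ connect $\mathcal V$, and they satisfy $|[x_i^T-x_j^T]_k|\le6\ell|\delta_\alpha|+\eta_\alpha$. Treating each coordinate separately and using (A.1), we get
$$P^*-F^T\le C\kappa\ell^2(\sigma_{n-1}+\sigma_n).\tag{A.2}$$

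We have $\varepsilon_\alpha(T)\le\eta_\alpha$ in round $n$, and $\varepsilon_\alpha(T)=0$ in later rounds by (3.1). Proposition 3.5 with $T'\to\infty$, together with (A.1) and (A.2), now gives
$$\Sigma_{n+1}\le\Sigma_n\le C\kappa\ell\,(\sigma_{n-1}+\sigma_n)=C\kappa\ell\,(\Sigma_{n-1}-\Sigma_{n+1}).$$
Thus $\Sigma_n\le(1+1/(C\kappa\ell))^{-\lfloor n/2\rfloor}\Sigma_0$. Proposition 3.5 with $T=0$ gives $\Sigma_0\le(P^*-F^0)/\ell$. Finally, (A.2) for round $n+1$ gives $P^*-F^{n\bar w}\le C\kappa\ell^2\Sigma_n$, and the result follows. ∎
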